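# The Exact Error of Nearest Neighbor Hazard Estimation with Left-Truncated and Repeated Durations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weißbach, Poniatowski and Krämer bounded the local oscillation of a generalized empirical distribution function and deduced a uniform rate for a nearest neighbor hazard estimator. We determine the exact almost sure size of this oscillation. The weights may change with age, subject to an exponential moment condition on their variation, and the constant solves a packing problem. For a positive Lipschitz hazard rate and a smooth kernel, we then find the exact uniform stochastic error of the estimator computed on a compact age interval. It is governed by a modified kernel, which almost doubles the variance in the bi-square case. Transitions of one debtor may be dependent if they do not cluster in time. A Gumbel law follows under slightly stronger assumptions, when the number of neighbors grows faster than $\log^5 n$.

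*Keywords.* oscillation modulus, nearest neighbor bandwidth, left-truncation, recurrent events, confidence band

## 1 Introduction and Summary

Rating histories are left-truncated and right-censored, and one debtor often contributes several transitions. Weißbach, Poniatowski and Krämer (2012), henceforth WPK, estimate the transition hazard by attaching a nearest neighbor bandwidth to each observed transition. Their main theorem concerns a generalized empirical distribution function $\Psi_n$ with target $\Psi$, and its modulus
$$\omega_n(p):=\sup_{\Psi(I)\le p}|\Psi_n(I)-\Psi(I)|$$
over subintervals $I$ of a compact interval. It bounds the constant $D=\limsup\omega_n(p_n)/\sqrt{p_n\log n/n}$ from above when $p_n\to0$ and $np_n/\log n\to\infty$. From this they obtain the rate $\sqrt{\log n/(np_n)}+p_n$ for the hazard estimator.

Exact constants are known for the ordinary empirical process (Stute 1982; Mason et al. 1983), also uniformly in the bandwidth (Varron 2008), and for Kaplan–Meier increments (Deheuvels and Einmahl 2000). Truncated data are treated by Gu (1995) and Zhou (1999). In these models each observation puts its mass at one point, so that disjoint windows become independent after linearization and Poissonization. This independence is lost for the age-dependent weights of WPK and for repeated transitions.

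For nearest neighbor smoothing, Viallon (2007) proves a law of the logarithm in density estimation. Bengono Mintogo et al. (2025) and Loudy et al. (2026) give recent uniform rates, the latter for censored hazards. The estimator of WPK is of the sample-point type of Breiman et al. (1977): its random bandwidth changes within a single kernel window. Laws that are uniform over constant bandwidths therefore do not apply to it. For its uniform error we know only of upper bounds (Schäfer 1986; Weißbach 2006; WPK).

We replace both bounds of WPK by exact results.

- Theorem 2 gives $\omega_n(p)$ to first order and evaluates $D$ for every sequence $p_n$ allowed by WPK. It needs a moment condition on the variation of the weights, but no continuity of the local variance. An example shows that the theorem of WPK fails without some condition of this kind.
- Theorem 1 gives the exact uniform error of the estimator and, for $np_n/\log^5n\to\infty$, its limit distribution. It needs the smoothness and non-clustering conditions below. Only transitions in a compact age interval are smoothed, and windows wider than a negative power of $\log n$ are excluded.

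To our knowledge, Theorem 2 is new for age-dependent weights and for repeated transitions, and Theorem 1 is new even for complete data.

## 2 Estimating the hazard rate

Debtor $i$ is observed from age $L_i$ to age $X_i\ge L_i$, and the counting measure $N_i$ records its transitions during this period. All probabilities refer to observed debtors. Put
$$G(t):=P(L_1\le t\le X_1),\qquad G_n(t):=\frac1n\sum_{i=1}^n\mathbb 1_{\{L_i\le t\le X_i\}},\qquad \Lambda_n(t):=\sum_{i=1}^n\int_{(0,t]}\frac{dN_i}{nG_n}.$$
For *single durations*, $N_i$ has mass $\delta_i\in\{0,1\}$ at $X_i$, and $\Lambda_n$ is the estimator that WPK take from Turnbull (1976). For repeated events see Lawless and Nadeau (1995).

Fix $0\le A<B$. Intervals $I,J$ are subintervals $(x,y]$ of $(A,B]$, with lengths $|I|,|J|$. We identify distribution functions with measures and write $\mu(\phi)=\int\phi\,d\mu$. The letters $c,C$ denote positive constants that may change from line to line. Dependence within a debtor is described by the second factorial moment measure
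$$Q(I\times J):=E[N_1(I)N_1(J)-N_1(I\cap J)].$$

**(A1)** The triples $(L_i,X_i,N_i)$ are i.i.d. On $[A,B]$, $G$ is continuous and positive, and $EN_1(I)=\int_IG\,d\Lambda$ for a continuous, strictly increasing cumulative rate $\Lambda$.

**(A2)** $E[N_1(I)\exp(cN_1(A,B])]\le C\Lambda(I)$ for all $I$.

**(A3)** $Q(I\times I)=o(\Lambda(I))$ uniformly as $\Lambda(I)\to0$.

In the single-duration model of WPK, (A1) holds with $\Lambda$ the cumulative hazard rate, and (A2) and (A3) are automatic.

Let $F:=1-e^{-\Lambda}$, $F_n:=1-e^{-\Lambda_n}$ and $K_y(x):=K(x/y)/y$. The estimator and its bandwidth are
$$\lambda_n(t):=\int_{(A,B]}K_{R_n(s)}(t-s)\,d\Lambda_n(s),\tag{1}$$
$$R_n(s):=\inf\{y>0:F_n(s+y/2)-F_n(s-y/2)\ge p\}.\tag{2}$$
Replacing $\Lambda_n,F_n$ by $\Lambda,F$ defines their deterministic counterparts $\bar\lambda_p(t)$ and $r(s)$.

**(A4)** $\Lambda$ has a positive Lipschitz derivative $\lambda$ on $[A,B]$, and $\Lambda_n(A)-\Lambda(A)=O(\sqrt{\log n/n})$ almost surely. The kernel $K$ is symmetric, vanishes outside $[-1,1]$, integrates to one and has a Lipschitz derivative on $\mathbb R$.

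By (10) below, the condition on $\Lambda_n(A)$ holds if (A1) and (A2) hold on $[0,B]$. In the model of WPK this is so when $P(L_1\le0)>0$. The last assumption is needed only for the limit distribution.

**(A5)** $G$ is Lipschitz on $[A,B]$. There are $\kappa\in(0,1]$ and $\rho<1$ such that $Q(I\times I)\le C|I|^{1+\kappa}$ for all $I$, and $Q(I\times J)\le\rho\,EN_1(I)$ for all $I$ and all $J$ with $|J|\le c$.

This permits fixed lags between transitions, such as those produced by annual reviews, provided the conditional probability of the partner transition stays away from one.

Call $\mathcal P_n=[p_n',p_n'']$ an *admissible range* if
$$np_n'/\log n\to\infty\qquad\text{and}\qquad\log(1/p_n'')/\log\log n\to\infty.$$
Let $\|\cdot\|$ be the $L^2$ norm, and define
$$f:=F',\qquad \sigma^2:=\frac{\lambda f}{G},\qquad e_n(p):=\sqrt{\frac{2\log(1/p)}{np}},$$
$$K^*(u):=K(u)+(u+\tfrac12)K(u+\tfrac12)-(u-\tfrac12)K(u-\tfrac12).\tag{3}$$

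**Theorem 1.** *Assume (A1)–(A4). Let $A<a<b<B$, and let $\mathcal P_n$ be admissible.*

*(a) We have $\sup_{[a,b]}|\bar\lambda_p-\lambda|=O(p)$. Almost surely, uniformly in $p\in\mathcal P_n$,*
$$\frac{\sup_{[a,b]}|\lambda_n-\bar\lambda_p|}{e_n(p)}\longrightarrow\|K^*\|\max_{[a,b]}\sigma .$$

*(b) Let $\lambda\in C^2[A,B]$ and $\beta:=\frac12(\lambda/f^2)''\int u^2K(u)\,du$. Almost surely, uniformly in $p\in\mathcal P_n$,*
$$\sup_{[a,b]}|\lambda_n-\lambda|=\max_{t\in[a,b]}\big\{p^2|\beta(t)|+e_n(p)\|K^*\|\sigma(t)\big\}+o\big(p^2+e_n(p)\big).$$

*(c) Assume also (A5), and let $p=p_n\in\mathcal P_n$ be nonrandom with $np_n/\log^5n\to\infty$. Put*
$$Z_n:=\sup_{[a,b]}\frac{\sqrt{np_n}\,|\lambda_n-\bar\lambda_{p_n}|}{\|K^*\|\,\sigma},\qquad c_n:=\log\frac{(F(b)-F(a))\,\|K^{*\prime}\|}{\pi p_n\|K^*\|}.$$
*Then $P(Z_n^2/2-c_n\le x)\to\exp(-e^{-x})$ for all $x$. If $\lambda\in C^2[A,B]$ and $np_n^5\log(1/p_n)\to0$, then $\bar\lambda_{p_n}$ may be replaced by $\lambda$.*

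Parts (a) and (b) cover any data-driven choice of $p$ in $\mathcal P_n$. Part (b) gives the rate $(\log n/n)^{2/5}$ with its constant, whereas the bound of WPK is at best $(\log n/n)^{1/3}$.

The term $K^*-K$ comes from the randomness of $R_n$. That a pilot estimate can affect a variable kernel estimator to first order was observed by Hall and Marron (1988). The form of $\beta$ is familiar from Hall (1990), and part (c) follows the pattern of Bickel and Rosenblatt (1973). The proof is in Appendix C.

WPK integrate over the whole half-line in (1). If $K$ vanishes outside $[-\frac12,\frac12]$, this gives the same estimator on $[a,b]$ for large $n$. Indeed, $|t-s|<R_n(s)/2$ forces the $F_n$-mass between $s$ and $t$ to be less than $p$.

For wider kernels some restriction is necessary; compare the nonlocality found by Terrell and Scott (1992). Take the bi-square kernel $K(u)=\frac{15}{16}(1-u^2)_+^2$, complete standard exponential data, $p=n^{-1/5}$ and $\ell=\log(1/p)$. In probability, $\Lambda_n(s)-s\to0$ uniformly on $[0,4\ell]$, so $R_n(s)=2(s-\ell)+o(1)$ on $[3\ell,4\ell]$. These remote ages add at least $K(3/4)/6+o_P(1)$ to the unrestricted estimator at every fixed $t$.

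We turn to the result behind Theorem 1. Let $\Psi$ be continuous and strictly increasing on $[A,B]$. Let $V,V_1,V_2,\dots$ be i.i.d. random finite signed measures on $(A,B]$, and write $|V|$ for the total variation measure. Given random functions $w_{ni}$, set
$$\Psi_n(I):=\frac1n\sum_{i=1}^n\int_Iw_{ni}\,dV_i.\tag{4}$$

**(B1)** $EV(I)=\Psi(I)$ for all $I$.

**(B2)** $E[|V|(I)\exp(c|V|(A,B])]\le C\Psi(I)$ for all $I$.

**(B3)** $\max_{i\le n}\sup_t|w_{ni}(t)-1|=O(\sqrt{\log n/n})$ almost surely.

The estimator of WPK is a special case. In their notation, $V_i$ is generated by $t\mapsto\mathbb 1_{\{S_i^1\le t\}}\Delta_i^t/G(S_i^1)$. The multiplier $w_{ni}$ is $G(S_i^1)/G_n(S_i^1)$ for $S_i^1\in[A,B]$ and one otherwise. Their conditions give (B1) and (B3). Their inequalities (12) and (13) treat $V$ as bounded and nonnegative, and then (B2) follows from (B1). In particular, (B2) holds for their bounded weights whenever these do not depend on age.

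The modulus is determined by the packing quantity
$$\mathcal E(p):=\sup\Big\{\log m\cdot\min_{j\le m}E[V(I_j)^2]:\ m\ge1,\ I_1,\dots,I_m\text{ disjoint},\ \Psi(I_j)\le p\Big\},\tag{5}$$
which is in the spirit of Sudakov's minoration for Gaussian processes.

**Theorem 2.** *Assume (B1)–(B3).*

*(a) For every admissible range, almost surely and uniformly in $p\in\mathcal P_n$,*
$$\omega_n(p)=\sqrt{2\mathcal E(p)/n}+o\Big(\sqrt{p\log(1/p)/n}\Big).$$

*(b) For every sequence $p_n\to0$ with $np_n/\log n\to\infty$, almost surely,*
$$D=\limsup_{n\to\infty}\frac{\omega_n(p_n)}{\sqrt{p_n\log n/n}}=\limsup_{n\to\infty}\sqrt{\frac{2\mathcal E(p_n)}{p_n\log n}}<\infty .$$

The difficulty lies in the lower bound, because one observation can load many windows. We thin out the windows and assign each observation to the window it loads most. After Poissonization the assigned parts are independent, and the rest has small variance. The proof is in Appendix A. Two examples explain the form of the theorem.

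*Bounded weights are not enough.* Take single durations and use $G$ itself in place of $G_n$. Fix $t_0\in(A,B)$ and a continuous $\chi\ne0$ supported in $(A,t_0)$, with $|\chi|\le1$ and $\Lambda(\chi)=0$. The weights $\Delta_i^t=\delta_i(1+\chi(X_i)\mathbb 1_{\{t\ge t_0\}})$ satisfy all conditions stated by WPK, with $\Psi=\Lambda$. But $\Psi_n$ jumps at $t_0$ by a mean of $n$ centered, nondegenerate i.i.d. variables. Hence $D=\infty$ for $p_n=n^{-1/2}$.

*The largest local variance does not determine the constant.* On $(0,1]$, choose a gap of the middle-thirds Cantor set with probability equal to its length, and let $V$ be the uniform distribution on it. Then $\Psi(t)=t$ and
$$E[V(I)^2]=\sum_{\text{gaps }J}|I\cap J|^2/|J|\le|I|.$$
For $p=3^{-j}$ the maximum over $|I|\le p$ equals $p$, as for the uniform empirical process. Nevertheless,
$$\mathcal E(p)\sim\frac{\log2}{\log3}\,p\log(1/p).$$
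The $2^{j-1}$ gaps of length $p$ give the lower bound. For the upper bound, an interval with $|I|\le p$ and $E[V(I)^2]>p/2$ is longer than $p/2$ and meets a gap shorter than $2p$. It therefore lies within $3p$ of the Cantor set, and only $O(2^j)$ such intervals can be disjoint. Any other family contributes at most $(p/2)\log(2/p)$ to (5), and $1/2<\log2/\log3$.

Under (A3) the classical constant reappears.

**Corollary 3.** *Assume (A1)–(A3), and let $M:=\max_{[A,B]}1/G$. For $\Psi_n=\Lambda_n$ and $\Psi=\Lambda$, almost surely and uniformly over an admissible range,*
$$\omega_n(p)\sim\sqrt{2Mp\log(1/p)/n}.$$
*For every sequence as in Theorem 2(b), $D^2=2M\limsup\log(1/p_n)/\log n$.*

Thus $D\le\sqrt{2M}$, against $2(\sqrt{2(2M+\Lambda(B))}+2M)$ in WPK. For single durations this constant is the one expected from the work cited in Section 1. The new point is that dependence within debtors leaves it unchanged. The proof is in Appendix B.

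## 3 An application to rating transitions

In their data analysis, WPK pool several transitions of each debtor and use the bi-square kernel. The results above cover such pooling without independence between the transitions.

They also quantify the cost of the random bandwidth. Expanding the square in (3) and shifting one integral gives
$$\|K^*\|^2=\|K\|^2+\int K(u)K(u+\tfrac12)\,du+\|K^*-K\|^2 .$$
Hence $\|K^*\|>\|K\|$ for every nonnegative kernel. For the bi-square kernel the three terms are $0.7143$, $0.4906$ and $0.1919$, to four decimals. Compared with a calculation that treats the bandwidth as deterministic, the asymptotic variance is larger by a factor of $1.96$ and the uniform stochastic error by a factor of $1.40$.

Now assume all conditions of Theorem 1(c), including those in its last sentence. Put $u_n^2:=2\{c_n-\log(-\log(1-\alpha))\}$, with $F_n$ in place of $F$ in $c_n$. We have $\sigma=\lambda\sqrt{(1-F)/G}$, and $F_n,G_n$ converge at rate $\sqrt{\log n/n}$. Therefore
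$$P\left\{\Big|\frac{\lambda_n(t)}{\lambda(t)}-1\Big|\le u_n\|K^*\|\sqrt{\frac{1-F_n(t)}{np_nG_n(t)}}\ \text{ for all }t\in[a,b]\right\}\to1-\alpha .$$
By Theorem 1(a), the same band built with a nonnegative $K$ in place of $K^*$ has coverage tending to zero. These statements are asymptotic, and we make no claim about their accuracy for the 359 debtors studied by WPK.

## A Proof of Theorem 2

We proceed in four steps. The Poissonization, chaining and geometric blocking are standard. The dependence between windows is handled in Lemma 4(ii).

Changing time by $\Psi$, we may assume $\Psi(I)=|I|$ on an interval $(0,\tau]$. Let $\Gamma_1<\Gamma_2<\dots$ be the points of an independent unit Poisson process. For a real function $Y$ of $V$, put
$$\alpha_T[Y]:=\sum_{i:\Gamma_i\le T}Y(V_i)-T\,EY,$$
and write $\alpha_T(\phi):=\alpha_T[V(\phi)]$ and $\alpha_T(I):=\alpha_T[V(I)]$.

Suppose $|Y|\le|V|(I)$ with $|I|\le q$. By (B2), $EY^2\le C|I|$, and for small $|\theta|$,
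$$\log Ee^{\theta\alpha_T[Y]}=T\,E(e^{\theta Y}-1-\theta Y)=T\{\theta^2EY^2/2+O(q|\theta|^3)\}.\tag{6}$$
Doob's inequality then gives
$$P\Big(\sup_{T'\le T}|\alpha_{T'}[Y]|>z\Big)\le2\exp\big(-c\min\{z^2/(Tq),z\}\big).\tag{7}$$
The shortest of $m$ disjoint intervals has length at most $\tau/m$. Hence $\mathcal E(q)=O(q\log(1/q))$ as $q\to0$.

**Step 1: a rough bound.** We show that, for $q\le1$ and $\max\{1,\log(1/q)\}\le x\le Tq$,
$$P\Big(\sup_{T'\le T}\sup_{|I|\le q}|\alpha_{T'}(I)|>C\sqrt{Tqx}\Big)\le Ce^{-2x}.\tag{8}$$
Treating the positive and negative parts separately, we may assume $V\ge0$ and $EV(I)\le C|I|$.

Choose $k$ with $2^k\le Tq/x<2^{k+1}$. For $j=0,\dots,k$, cut $(0,\tau]$ at the multiples of $q2^{-j}$, and put $z_j=C_0\sqrt{Tqx}\,2^{-j/4}$ with $C_0\ge1$. Both $z_j$ and $z_j^2/(Tq2^{-j})$ are at least $C_0x2^{j/4}$. By (7), the probability that some cell of some level $j$ exceeds $z_j$ is at most
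$$C\sum_j2^je^x\exp(-cC_0x2^{j/4})\le Ce^{-2x}$$
for large $C_0$. An interval of length at most $q$ consists of at most two cells of each level and two pieces of cells of level $k$. By positivity, each piece contributes at most $z_k+CTq2^{-k}\le z_k+Cx$. Summing proves (8).

Apply (8) to dyadic $T$ and $q$ with $x=\log(1/q)+\log\log T$, both for $V$ and for $|V|$. The probabilities are summable. By the Borel–Cantelli lemma and monotonicity, $\sum_{i\le n}|V_i|(I)=O(nq)$ whenever $|I|\le q$ and $q\ge\log n/n$. We also have (B3) and $\Gamma_n-n=O(\sqrt{n\log n})$. So almost surely, uniformly in $\log n/n\le q\le1/2$ and in $|\phi|\le\mathbb 1_I$ with $|I|\le q$,
$$n(\Psi_n-\Psi)(\phi)=\alpha_{\Gamma_n}(\phi)+O\big(q\sqrt{n\log n}\big),\tag{9}$$
$$\omega_n(q)=O\Big(\sqrt{q\{\log(1/q)+\log\log n\}/n}+q\sqrt{\log n/n}\Big)=O\big(\sqrt{q\log n/n}\big).\tag{10}$$

**Step 2: sharp bounds for finite families.** Write $\ell=\log(1/q)$ and $\nu=\sqrt{Tq\ell}$.

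**Lemma 4.** *For each $\delta>0$ there is $\gamma>0$ such that the following hold whenever $q$ and $\ell/(Tq)$ are small enough.*

*(i) If $|Y|\le|V|(I)$, $|I|\le q$ and $0\le x\le3\ell$, then*
$$P\big(\alpha_T[Y]>\sqrt{2Tx\,EY^2}+\delta\nu\big)\le e^{-x}q^\gamma.$$

*(ii) If $I_1,\dots,I_m$ are disjoint, $|I_j|\le q$, $|Y_j|\le|V|(I_j)$ and $EY_j^2\ge v$ for all $j$, then*
$$P\big(\max_j\alpha_T[Y_j]<\sqrt{2Tv\log m}-\delta\nu\big)\le q^\gamma.$$

*Proof.* (i) For small $\eta>0$ put $\bar v=EY^2+\eta q$ and $\theta=\sqrt{2(x+\eta\ell)/(T\bar v)}$. Since $\theta\to0$ as $\ell/(Tq)\to0$, the right side of (6) is eventually at most $T\theta^2\bar v/2$. By Chernoff's bound, the level $\sqrt{2T\bar v(x+\eta\ell)}$ is exceeded with probability at most $e^{-x}q^\eta$. This level is at most $\sqrt{2Tx\,EY^2}+C\sqrt\eta\,\nu$.

(ii) If $\sqrt{2Tv\log m}\le\delta\nu/2$, apply (i) to $-Y_1$ with $x=0$ and tolerance $\delta/2$. Otherwise $v\log m\ge\delta^2q\ell/8$. Together with $v\le C\min(q,1/m)$, this gives
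$$v\ge c_\delta q,\qquad q^{-c_\delta}\le m\le C_\delta/q .$$

We first thin out the windows. Put $c_{jk}=E[|V|(I_j)|V|(I_k)]$. By (B2), $\sum_kc_{jk}\le C_1q$ for every $j$. Select each index independently with a small probability $\eta$. Then delete every selected $j$ for which the sum of $c_{jk}$ over the other selected $k$ exceeds $2\eta C_1q$. By Markov's inequality, each index survives with probability at least $\eta/2$. Hence there is a fixed set $\mathcal J$ of at least $\eta m/2$ indices with
$$\sum_{k\in\mathcal J\setminus\{j\}}c_{jk}\le2\eta C_1q\qquad(j\in\mathcal J).$$

Let $j^*(V)$ be the first index in $\mathcal J$ that maximizes $|V|(I_j)$. For $j\in\mathcal J$, split $Y_j$ into $Y_j'=Y_j\mathbb 1_{\{j^*=j\}}$ and $Y_j''=Y_j-Y_j'$. On $\{j^*\ne j\}$ we have $Y_j^2\le|V|(I_j)|V|(I_{j^*})$. For small $\eta$, therefore,
$$EY_j''^2\le2\eta C_1q,\qquad v_j':=EY_j'^2\ge v-2\eta C_1q\ge c_\delta q/2.$$
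By (i) with $x=2\ell$, all $\alpha_T[Y_j'']$ exceed $-C\sqrt\eta\,\nu$, except with probability $mq^2=O(q)$.

The variables $\alpha_T[Y_j']$, $j\in\mathcal J$, are independent, because they depend on the restrictions of a marked Poisson process to the disjoint sets $\{j^*=j\}$. Put $x=(1-\eta)\log m$, which is of order $\ell$, and $\xi_j=\alpha_T[Y_j']/\sqrt{Tv_j'x}$. Along any sequence of parameters with $q\to0$ and $\ell/(Tq)\to0$, (6) gives $x^{-1}\log Ee^{x\theta\xi_j}\to\theta^2/2$ for each real $\theta$. The Gärtner–Ellis theorem yields $\log P(\xi_j>\sqrt2)\sim-x$. As the sequence was arbitrary, this holds uniformly, and eventually $P(\xi_j>\sqrt2)\ge m^{-1+\eta/2}$.

So some $\xi_j$ exceeds $\sqrt2$, except with probability $\exp(-\eta m^{\eta/2}/2)=O(q)$. For this index,
$$\alpha_T[Y_j]\ge\sqrt{2Tv_j'x}-C\sqrt\eta\,\nu\ge\sqrt{2Tv\log m}-C\sqrt\eta\,\nu .$$
Choosing $\eta$ small completes the proof. □

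**Step 3: reduction to a grid.** Fix $\delta\in(0,1)$. Given $n$ and $p\in\mathcal P_n$, choose integer powers $T,q$ of $1+\delta$ with
$$T\le\Gamma_n<(1+\delta)T,\qquad q\le p<q_+:=(1+\delta)q.$$
For these pairs, $\ell/(Tq)\to0$ and $\ell/\log\log T\to\infty$, uniformly. For any $\gamma>0$, the sum of $q^\gamma$ over grid pairs with $T\ge3$ and $q\le(\log T)^{-2/\gamma}$ is finite. Thus, almost surely, events of probability $O(q^\gamma)$ occur at none of the chosen pairs once $n$ is large.

Apply (8) with $x=2\ell$ to $\alpha$, and to $\alpha_{T+\cdot}-\alpha_T$ over a time span $\delta T$. We obtain, eventually,
$$\sup_{|I|\le2q}|\alpha_{\Gamma_n}(I)-\alpha_T(I)|+\sup_{|I|\le\delta q}|\alpha_T(I)|\le C\sqrt\delta\,\nu,\qquad\sup_{|I|\le q}|\alpha_T(I)|\le C\nu,\tag{11}$$
with $C$ independent of $\delta$.

**Step 4: matching bounds.** Consider the $O(1/q)$ intervals of length at most $q$ with endpoints in $\delta q\mathbb Z$. Each meets at most $d=d(\delta)$ of them, itself included. Number them so that $v_m:=E[V(I_m)^2]$ is nonincreasing. Among the first $m$, at least $m/d$ are disjoint, so $v_m\log^+(m/d)\le\mathcal E(q)$.

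Apply Lemma 4(i) to $\pm V(I_m)$ with $x=\log^+(m/d)$. It gives $\max_m|\alpha_T(I_m)|\le\sqrt{2T\mathcal E(q)}+\delta\nu$, except with probability
$$2q^\gamma\sum_m\min(1,d/m)=O(\ell q^\gamma).$$
Every interval of length at most $p$ differs from some $I_m$, or from the empty set, by at most three intervals of length at most $\delta q$.

Conversely, apply Lemma 4(ii), with $q_+$ in place of $q$, to a family that attains $\mathcal E(q_+)$ up to $\delta q\ell$. Shortening the resulting interval by at most $\delta q$ makes its length at most $p$. With (11), these two arguments give
$$\sqrt{2T\mathcal E(q_+)}-C\sqrt\delta\,\nu\ \le\ \sup_{|I|\le p}|\alpha_{\Gamma_n}(I)|\ \le\ \sqrt{2T\mathcal E(q)}+C\sqrt\delta\,\nu .$$
Here $\mathcal E(q)\le\mathcal E(p)\le\mathcal E(q_+)=O(q\ell)$, and eventually $|T/n-1|\le2\delta$. The remainder in (9) is $o(\nu)$ because $p\log n\to0$. Letting $\delta\to0$ along a sequence proves (a).

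For (b), apply (a) to the sequence $\min\{p_n,\exp(-\sqrt{\log n})\}$. Along the indices with $p_n>\exp(-\sqrt{\log n})$, both ratios in (b) tend to zero, by (10) and the bound on $\mathcal E$. □

## B Proof of Corollary 3

Take $dV_i=dN_i/G$ and $w_{ni}=G/G_n$. Then (A1) and (A2) give (B1) and (B2). Since $G_n$ is a difference of two empirical distribution functions, the Dvoretzky–Kiefer–Wolfowitz inequality gives (B3). For bounded $\phi,\psi$,
$$E[V(\phi)V(\psi)]=\int\frac{\phi\psi}{G}\,d\Lambda+\iint\frac{\phi(s)\psi(s')}{G(s)G(s')}\,Q(ds,ds').\tag{12}$$
By (A3), $E[V(I)^2]=\int_IG^{-1}d\Lambda+o(\Lambda(I))$. The minimum in (5) is therefore at most $(M+o(1))\min\{p,\Lambda(A,B]/m\}$, which gives $\mathcal E(p)\le(M+o(1))p\log(1/p)$.

Any fixed neighborhood of a minimizer of $G$ contains at least $c/p$ disjoint intervals of $\Lambda$-measure $p$. This gives the matching lower bound. Now apply Theorem 2. □

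## C Proof of Theorem 1

Write
$$W_n=\Lambda_n-\Lambda,\qquad \ell=\log(1/p),\qquad \varepsilon=\sqrt{\log n/(np)},\qquad \zeta=\sqrt\varepsilon+\sqrt p.$$
In Steps 1–3, all bounds hold almost surely, uniformly in $t\in[a,b]$ and $p\in\mathcal P_n$. We repeatedly integrate by parts: for a Lipschitz function $\phi$ supported in $J$, $|\mu(\phi)|$ is at most the total variation of $\phi$ times $\sup_{I\subset J}|\mu(I)|$.

**Step 1: linearization.** Put $\phi_{t,p}(s)=f(t)K^*((F(t)-F(s))/p)$. We show that
$$\lambda_n(t)-\bar\lambda_p(t)=p^{-1}W_n(\phi_{t,p})+O(\varepsilon\zeta).\tag{13}$$
By (10) and (A4), $\sup_{[A,B]}|W_n|=O(\varepsilon\sqrt p)$ and
$$W_n(I)=O(p\varepsilon\sqrt y)\qquad\text{if }|I|=O(py),\ \varepsilon^2\le y\le1.\tag{14}$$
It follows that $R_n$ and $r$ are $O(p)$ on $(A,B]$. So only ages $s$ with $|s-t|=O(p)$ matter, and their $\Lambda_n$-mass is $O(p)$.

Let $h=p/f(t)$. As $f$ is positive and Lipschitz, $r(s)=h+O(p^2)$. Implicit differentiation gives
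$$r'(s)=-2\,\frac{f(s+r/2)-f(s-r/2)}{f(s+r/2)+f(s-r/2)}=O(p).$$
From $F_n-F=e^{-\Lambda}(1-e^{-W_n})$ we get, for intervals within $O(p)$ of $t$,
$$F_n(I)=F(I)+e^{-\Lambda(t)}W_n(I)+O(p\varepsilon\zeta).$$
Let $U(s)=W_n(s-h/2,s+h/2]$, which is $O(p\varepsilon)$. If $y=r(s)+O(p\varepsilon)$, then $y-h=O(p\zeta^2)$, and (14) yields
$$F_n(s-y/2,s+y/2]=p+f(t)(y-r(s))+e^{-\Lambda(t)}U(s)+O(p\varepsilon\zeta).$$
The left side is nondecreasing in $y$. Hence
$$R_n(s)=r(s)-U(s)/\lambda(t)+O(p\varepsilon\zeta).$$

The function $H(u)=(uK(u))'$ is Lipschitz, and $\partial_yK_y(x)=-y^{-2}H(x/y)$. With $g(s)=h^{-2}H((t-s)/h)U(s)$, we therefore have
$$K_{R_n(s)}(t-s)-K_{r(s)}(t-s)=g(s)/\lambda(t)+O(\varepsilon\zeta/p).$$
Cover the support of $g$ by consecutive cells of length $p\varepsilon$. We have $g=O(\varepsilon/p)$. By (14), $g$ oscillates by $O(\varepsilon^{3/2}/p)$ on each cell, and each cell has $\Lambda_n$-mass $\lambda(t)p\varepsilon(1+O(\zeta))$. Consequently $\Lambda_n(g)/\lambda(t)=\int g\,ds+O(\varepsilon\zeta)$.

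Since $\int_{u-1/2}^{u+1/2}H=K^*(u)-K(u)$, Fubini's theorem gives
$$\int g\,ds=\int h^{-1}(K^*-K)\Big(\frac{t-s}h\Big)\,dW_n(s).$$
Thus $\lambda_n(t)-\bar\lambda_p(t)=W_n(\psi)+O(\varepsilon\zeta)$, where
$$\psi(s)=K_{r(s)}(t-s)+h^{-1}(K^*-K)((t-s)/h).$$
Both $\psi$ and $\phi_{t,p}/p$ have derivative $-h^{-2}K^{*\prime}((t-s)/h)+O(1/p)$, and both are supported within $O(p)$ of $t$. Their difference has total variation $O(1)$, so its $W_n$-integral is $O(p\varepsilon)$. This proves (13).

The remainder in (13) is $o(e_n(p))$. Indeed, $p\log n\to0$, and either $\ell\ge\frac12\log n$ or $\varepsilon\le n^{-1/5}$ for large $n$.

**Step 2: bias.** The substitution $u=(s-t)/r(s)$ gives
$$\bar\lambda_p(t)=\int K(u)\frac{\lambda(s)}{1-ur'(s)}\,du,\qquad s=t+ur(s).$$
Hence $\bar\lambda_p-\lambda=O(p)$.

Now let $\lambda\in C^2$, and write $r=p\,m_p$. The implicit function theorem, applied to $m\int_{-1/2}^{1/2}f(s+pmx)\,dx=1$, shows that $m_p\to1/f$ in $C^2$ near $[a,b]$. We have $s-t=pu\,m_p(t)+p^2u^2m_p(t)m_p'(t)+o(p^2)$, and so
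$$\frac{\lambda(s)}{1-ur'(s)}=\lambda(t)+pu\,(\lambda m_p)'(t)+\tfrac12p^2u^2(\lambda m_p^2)''(t)+o(p^2).$$
By the symmetry of $K$,
$$\bar\lambda_p-\lambda=p^2\beta+o(p^2).\tag{15}$$

**Step 3: parts (a) and (b).** By (12) and (A3),
$$E[V(\phi_{t,p})^2]=p\{\|K^*\|^2\sigma^2(t)+o(1)\}.$$
The functions $\phi_{t,p}$ have uniformly bounded variation and supports of length $O(p)$. So Lemma 4 and (11) apply to them after rescaling by constants. Moreover, for $p/2\le q\le p$, the total variation of $\phi_{t,p}-\phi_{t',q}$ is $O((|t-t'|+|p-q|)/p)$.

Fix a nondegenerate interval $J\subset[a,b]$ and a sign, and take $\delta,T,q$ as in Step 3 of Appendix A. For an upper bound, apply Lemma 4(i) with $x=\log(1/q)$ to $\pm V(\phi_{t,q})$ at the $O(1/q)$ points $t\in J\cap\delta q\mathbb Z$. For a lower bound, apply Lemma 4(ii) to at least $c_\delta/q$ of the functions $\pm\phi_{t,q}$ with disjoint supports, centered at points of $J$ where $\sigma\ge\sup_J\sigma-\delta$.

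By (11), passing from the grid to all $t\in J$ and to $(\Gamma_n,p)$ costs $O(\sqrt{\delta np\ell})$. Using (9) and (13), and letting $\delta\to0$, we obtain
$$\sup_{J}\pm(\lambda_n-\bar\lambda_p)=e_n(p)\Big\{\|K^*\|\sup_J\sigma+o(1)\Big\}.\tag{16}$$
This proves (a). For (b), split $[a,b]$ into finitely many intervals on which $\beta$ and $\sigma$ vary by at most $\delta$. Apply (15) and (16), with both signs, on each of them, and let $\delta\to0$.

**Step 4: part (c).** Put $u=\sqrt{2(c_n+x)}$, so that $e^{-u^2/2}$ is of exact order $p$. Errors of size $o_P(\ell^{-1/2})$ in $Z_n$ do not affect the claim.

The remainder in (13) contributes such an error, because
$$\varepsilon\zeta\sqrt{np\ell}\le(\log^5n/(np))^{1/4}+\sqrt{p\ell\log n}\to0 .$$
So does replacing $G_n$ by $G$, which changes (13) by $O(\varepsilon\sqrt p)$.

Next restrict $t$ to the points $t_j\in[a,b]$ with $F(t_j)=F(a)+jp/\ell^2$. By Theorem 2 with $w_{ni}=1$ and the variation bound in Step 3, this costs $O(\ell^{-3/2})$. By (12) and (A5), the variance of $V(\phi_{t,p})$ is $p\|K^*\|^2\sigma^2(t)(1+O(p^\kappa))$. It therefore suffices to study
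$$\max_j\Big|n^{-1/2}\sum_{i=1}^n\xi_{ij}\Big|,$$
where $\xi_{ij}$ is the centered and standardized version of $V_i(\phi_{t_j,p})$.

We use the following result of Chernozhukov et al. (2022, Theorem 2.1). Consider i.i.d. centered vectors in $\mathbb R^d$ with $E\xi_{ij}^2=1$, $E\xi_{ij}^4\le\Theta^2$ and $E\exp(|\xi_{ij}|/\Theta)\le2$. The largest coordinate of their normalized sum and that of the centered Gaussian vector with the same covariance are within Kolmogorov distance $C(\Theta^2\log^5(dn)/n)^{1/4}$.

Apply this to the coordinates $\pm\xi_{ij}$. Here $d=O(\ell^2/p)$, and (A2) allows $\Theta=Cp^{-1/2}$. The distance tends to zero, so we may pass to a Gaussian vector with correlations $r_{jk}=E\xi_{1j}\xi_{1k}$.

Define
$$\varrho(y)=\|K^*\|^{-2}\int K^*(z)K^*(z+y)\,dz,\qquad r^0_{jk}=\varrho((j-k)/\ell^2).$$
Then $\varrho$ vanishes outside $(-3,3)$, $-\varrho''(0)=\|K^{*\prime}\|^2/\|K^*\|^2$, and $1-|\varrho(y)|\ge c\min(y^2,1)$. Call a pair *near* if $|j-k|\le3\ell^2$. For near pairs, (12) and (A5) give $r_{jk}=r_{jk}^0+O(p^\kappa)$.

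For the other pairs, $r^0_{jk}=0$, and the two test functions are supported in disjoint intervals $I_j,I_k$ of length $O(p)$. The Cauchy–Schwarz inequality on $I_j\times I_k$ and (A5) bound the double integral in (12) by
$$\rho\Big(\int\phi_{t_j,p}^2G^{-1}d\Lambda\int\phi_{t_k,p}^2G^{-1}d\Lambda\Big)^{1/2}.$$
Hence $|r_{jk}|\le\rho'$ for some $\rho'<1$ and all large $n$. We also have $|r_{jk}|\le C(p+Q(I_j\times I_k)/p)$. Each age lies in $O(\ell^2)$ of the $I_k$, and $Q(I_j\times(A,B])=O(p)$ by (A2). So these $|r_{jk}|$ sum to $O(\ell^2)$ for each $j$.

Let $\bar r_{jk}=\max(|r_{jk}|,|r^0_{jk}|)$. By the two-sided normal comparison inequality (Leadbetter et al. 1983, Section 11.1), the probabilities that the two Gaussian vectors have all coordinates in $[-u,u]$ differ by at most
$$C\sum_{j<k}\frac{|r_{jk}-r^0_{jk}|}{\sqrt{1-\bar r_{jk}^2}}\exp\Big(-\frac{u^2}{1+\bar r_{jk}}\Big)=O(\ell^6p^\kappa)+O\big(\ell^4p^{2/(1+\rho')-1}\big)\to0 .$$

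Finally, $r^0$ is the correlation matrix, on a grid of mesh $\ell^{-2}$, of the stationary process
$$\Xi(y)=\|K^*\|^{-1}\int K^*(y-z)\,d\mathcal W(z),\qquad 0\le y\le S:=(F(b)-F(a))/p,$$
where $\mathcal W$ is a Brownian motion. Integration by parts bounds $\Xi'$ by a constant times the largest Brownian increment over intervals of length at most three. Hence $\sup_{[0,S]}|\Xi'|=O_P(\sqrt\ell)$, and the grid may be removed.

The classical limit theorem for stationary Gaussian processes (Bickel and Rosenblatt 1973, Appendix; Leadbetter et al. 1983, Section 11.1) applies to a twice differentiable covariance with compact support. It gives $P(\sup_{[0,S]}|\Xi|\le u)\to e^{-\mu}$ whenever $S\to\infty$ and $S\pi^{-1}\sqrt{-\varrho''(0)}\,e^{-u^2/2}\to\mu$. By the definition of $c_n$, $\mu=e^{-x}$.

The last assertion of (c) follows from (15), since $p^2\sqrt{np\ell}\to0$. □
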